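# Lower Bounds for Regularized $f$-Divergences With Any Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast a kernel-regularized $f$-divergence can approach the $f$-divergence itself when the kernel is chosen optimally. We work in the dimension-free model of Ribero, Schrab and Gretton (2026), where plug-in estimators converge polynomially. With a fixed kernel, the bias is polynomial in the regularization parameter $\tau$ if and only if $f$ is real-analytic, and the best worst-case exponent is a harmonic measure. With a kernel tailored to the reference distribution, the bias is polynomial if and only if $f$ is Gevrey of order $\theta$, the exponent of the source condition. For the Hockey-Stick divergence, the optimal biases in these two cases are of order $\ln^{-2}(1/\tau)$ and $\ln^{-2\theta}(1/\tau)$. For privacy auditing, every kernel places some violation of size $\delta$ within MMD $\exp(-\Omega(\delta^{-1/2}))$ of a private pair. Explicit kernels match all of these bounds.

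## 1 Introduction

A kernel can be used in two ways to estimate an $f$-divergence. The *plug-in* approach estimates the ratio $r=dP/dQ$ in a reproducing kernel Hilbert space (RKHS) and takes $f'(\widehat r)$ as the witness function. The *direct* approach searches for the witness itself in an RKHS, with a norm penalty. The result is a regularized $f$-divergence, such as DrMMD for Pearson's $\chi^2$ or KALE for KL.

Ribero, Schrab and Gretton (2026), henceforth RSG, prove dimension-free polynomial rates for the plug-in approach. They extend these rates to one direct statistic, DrMMD (their Appendix F), and use KALE without such a guarantee. They report that the direct Hockey-Stick statistic performs poorly, attribute this to the discontinuity of its witness, and propose revisiting it with other function classes (their Section 5). We determine how far any choice of RKHS can take the direct approach.

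**Contributions.** We characterize the smallest achievable worst-case bias under the assumptions of RSG.

| | Fixed kernel | Kernel adapted to $Q$ |
|---|---|---|
| Bias is polynomial in $\tau$ exactly when | $f$ is real-analytic | $f$ is Gevrey of order $\theta$ |
| Optimal Hockey-Stick bias | $\ln^{-2}(1/\tau)$ | $\ln^{-2\theta}(1/\tau)$ |

The obstruction is thus wider than discontinuity: infinitely differentiable witnesses can also fail. For analytic $f$ we find the exact exponent (Theorem 2.2). For KALE it tends to zero as the source radius grows, whereas for DrMMD the radius affects only constants.

We also determine the order of the exponent governing how close a privacy violation can be to a private pair in MMD (Theorem 4.2). This gives an exponential separation between plug-in and direct audits (Corollary 5.2).

**Related Work.** Nguyen et al. (2010) obtain rates for variational estimators whose function class contains the witness. Glaser et al. (2021), Chen et al. (2024) and Stein et al. (2024) study the limit $\tau\to0$ for KALE, DrMMD and general $f$, respectively. Bach (2026) obtains kernel rates that avoid the curse of dimensionality when smoothness grows with the dimension. Kernel embeddings are used for auditing by Domingo-Enrich and Mroueh (2022), Kong et al. (2024) and González et al. (2025).

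The closest lower bounds come from learning theory. Daniely et al. (2014) prove limits on learning halfspaces with arbitrary kernels, and we borrow their method of averaging over rotations. Related results are due to Yehudai and Shamir (2019), Kamath et al. (2020) and, for non-interactive protocols, Dagan and Feldman (2020). These works show that particular targets are hard. To our knowledge, the characterizations of $f$ and the matching exponents given here are new.

Our fixed kernel follows the power-series construction of Shalev-Shwartz et al. (2011). The approximation arguments go back to Bernstein and to Walsh (1960). Moment matching for one-sided hypotheses appears in Juditsky and Nemirovski (2002).

Sections 2 and 3 treat fixed and adapted kernels. Section 4 treats the Hockey-Stick divergence, and Section 5 gives statistical consequences. The theorems are proved in the supplementary material.

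**Notation.** All kernels are Borel measurable, bounded by $1$, and have separable RKHSs. The covariance operator of $Q$ is $\Sigma_Q$. The letters $K$ and $\kappa$ denote large and small positive constants that may change between lines. These constants, and those in $\lesssim$ and $\asymp$, may depend on $f$ and on fixed parameters. They never depend on $\tau$, the dimension or the witness kernel.

## 2 Regularizing Any $f$-Divergence With a Fixed Kernel

Let $f:\mathbb R\to(-\infty,\infty]$ be convex, lower semicontinuous and finite on $(0,\infty)$, with $f(1)=0$. Write $f'$ for its right derivative and $f^*$ for its conjugate. Fix a kernel $k$ with RKHS $\mathcal H$, an exponent $\theta\in(1,2]$, a radius $R$, and an interval $I=[c,C]$ with $0<c<1<C$.

**Assumption 2.1.** The ratio $r=dP/dQ$ satisfies, $Q$-almost everywhere, $r\in I$ and $r=1+h$, where $h=\Sigma_Q^{\theta-1}w$ and $\|w\|_{\mathcal H}\le R$.

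Let $\mathcal P$ be the class of such pairs $(P,Q)$. Their mean embeddings satisfy $\mu_P-\mu_Q=\Sigma_Q^\theta w$, which is the source condition of RSG. By their Lemma 2.1, $N$ samples suffice to estimate $r$ uniformly with error $O(N^{-(\theta-1)/(2\theta+2)})$, with high probability.

The witness may be sought in a different RKHS $\mathcal G$. The regularized divergence is
$$
D_f^{\mathcal G,\tau}(P\|Q)=\sup_{g\in\mathcal G}\ \mathbb E_P[g]-\mathbb E_Q[f^*(g)]-\frac\tau2\|g\|_{\mathcal G}^2 .
$$
In terms of the Fenchel gap $\Delta(s,y)=f(s)+f^*(y)-sy\ge0$, its bias is
$$
b_{\mathcal G,\tau}(P,Q):=D_f-D_f^{\mathcal G,\tau}=\inf_{g\in\mathcal G}\ \mathbb E_Q[\Delta(r,g)]+\frac\tau2\|g\|_{\mathcal G}^2. \tag{1}
$$

This definition requires $g\in\operatorname{dom}f^*$ only $Q$-almost everywhere. RSG require it everywhere, which can only increase the bias, so our lower bounds hold for both conventions. So do our upper bounds for KALE and DrMMD, which have no constraint, and for the Hockey-Stick divergence, where our witnesses satisfy it everywhere.

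The best bias achievable with a fixed kernel is
$$
\mathsf F(\tau)=\inf_{\mathcal G}\ \sup_{(P,Q)\in\mathcal P}b_{\mathcal G,\tau}(P,Q).
$$
We call it *polynomial* if it is $O(\tau^a)$ as $\tau\to0$ for some $a\in(0,1]$. All our upper bounds on $\mathsf F$ use one space $\mathcal G_\star$, with kernel
$$
k_\star=\sum_{n\ge0}\frac{k^n}{(n+1)(n+2)} .
$$

For lower bounds we consider two model kernels. The *Gaussian kernel* is $e^{-\|z-z'\|^2/2}$ on $\ell^2$, and the *linear kernel* is $\langle z,z'\rangle$ on the unit ball of $\ell^2$. The hard pairs at level $\tau$ use only $O(\ln(1/\tau))$ coordinates.

**Theorem 2.1 (Fixed kernels).** *Let $k$ be the Gaussian kernel.*

1. *$\mathsf F$ is polynomial for all $c,C,R$ if and only if $f$ is real-analytic on $(0,\infty)$.*
2. *For a given $I$, a single exponent $a>0$ works for all $R$ if and only if $f$ agrees on $I$ with an entire function. In that case $\mathsf F(\tau)=O(\tau)$.*

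*The sufficiency statements hold for every $k$.*

To state the exact exponent, put
$$
\rho_0=\max\{C-1,1-c\},\qquad V=(C-1)(1-c),\qquad \rho_\star=(RV^{\theta-1})^{1/(2\theta-1)} .
$$
For $\rho>\rho_0$, let $\mathbb D_\rho=\{z\in\mathbb C:|z-1|<\rho\}$. The harmonic measure $\omega_\rho$ is the continuous function that equals $0$ on $I$, equals $1$ on $\partial\mathbb D_\rho$, and is harmonic in between. Define, with $\sup\emptyset=0$,
$$
a_f(\rho)=\sup\big\{a\in(0,1]:\ f|_I\text{ extends holomorphically to }\{\omega_\rho<a\}\big\}.
$$

**Theorem 2.2 (Exact exponent).** *Suppose that $f$ is twice continuously differentiable with $f''>0$ on $(0,\infty)$, and that $\rho_\star>\rho_0$. For every $k$ and every $0<a<a_f(\rho_\star)$, we have $\mathsf F(\tau)=O(\tau^a)$. For the linear kernel, this bound fails for every $a\in(a_f(\rho_\star),1]$.*

The rate is therefore set by the complex singularities of $f$. Pearson's $\chi^2$ has none, so its exponent is $1$. KL, reverse KL and squared Hellinger are singular at $0$, so their exponent is $\omega_{\rho_\star}(0)$ when $\rho_\star>1$. As $R\to\infty$,
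$$
\omega_{\rho_\star}(0)\sim\frac{2\theta-1}{\ln R}\,\ln\frac{\sqrt C+\sqrt c}{\sqrt C-\sqrt c}. \tag{2}
$$
The singularity at $0$ slows KALE down even though $r\ge c$.

## 3 Regularizing With a Kernel Adapted to $Q$

The witness kernel might be improved by whitening the data, or by deregularizing it with $(\Sigma_Q+\lambda I)^{-1}$ as DrMMD does. To cover all such choices, we let $\mathcal G$ depend arbitrarily on $Q$:
$$
\mathsf A(\tau)=\sup_Q\ \inf_{\mathcal G}\ \sup_{P:\,(P,Q)\in\mathcal P}b_{\mathcal G,\tau}(P,Q)\ \le\ \mathsf F(\tau).
$$

A smooth function $f$ is *Gevrey of order $\theta$* if, on each compact subinterval of $(0,\infty)$, there is $K$ such that $|f^{(n)}|\le K^{n+1}n!^{\theta}$ for all $n$. Order $1$ means real-analytic.

**Theorem 3.1 (Adapted kernels).** *Let $k$ be the Gaussian kernel. Then $\mathsf A$ is polynomial for all $c,C,R$ if and only if $f$ is Gevrey of order $\theta$. Sufficiency holds for every $k$.*

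For example, $f''(s)=1+\exp(-|s-1|^{-2})$ defines a strongly convex, infinitely differentiable generator whose smallest Gevrey order is $3/2$. Fixed kernels do not give it polynomial bias on every class $\mathcal P$. Adapted kernels do so exactly when $\theta\ge3/2$.

## 4 Hockey-Stick $f$-Divergence

Let $f(s)=\max(s-\gamma,0)$ with $c<\gamma<C$, so that $D_f=\mathrm{HS}_\gamma$. The case $\gamma=1$ is total variation. Here
$$
\Delta(s,y)=|s-\gamma|\,\big|y-\mathbf 1(s>\gamma)\big|\quad\text{for }y\in[0,1],
$$
and $\Delta=\infty$ for other $y$. RSG assume that the estimated ratio has a bounded density near $\gamma$. We use a population counterpart.

**Assumption 4.1.** For all $x>0$, we have $Q(|r-\gamma|\le x)\le Mx$.

**Theorem 4.1 (Hockey-Stick bias).** *Let $k$ be the Gaussian kernel, let $R$ and $M$ be large enough, and restrict $\mathcal P$ to pairs satisfying Assumption 4.1. As $\tau\to0$,*
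$$
\mathsf F(\tau)\asymp\ln^{-2}(1/\tau),\qquad \mathsf A(\tau)\asymp\ln^{-2\theta}(1/\tau).
$$
*The upper bounds hold for all $k,R,M$.*

An audit of $\varepsilon$-differential privacy only has to detect that $\mathrm{HS}_\gamma>0$, for $\gamma=e^\varepsilon>1$. We measure how visible a violation is to a kernel by
$$
\operatorname{dist}_{\mathcal G}(P,Q)=\inf\big\{\mathrm{MMD}_{\mathcal G}(P,P')+\mathrm{MMD}_{\mathcal G}(Q,Q'):\ \mathrm{HS}_\gamma(P'\|Q')=0\big\}.
$$
The best guarantee that any kernel offers for violations of size $\delta$ is
$$
\mathsf V(\delta)=\sup_{\mathcal G}\ \inf\big\{\operatorname{dist}_{\mathcal G}(P,Q):(P,Q)\in\mathcal P,\ \mathrm{HS}_\gamma(P\|Q)\ge\delta\big\}.
$$

**Theorem 4.2 (Invisible violations).** *Let $k$ be the Gaussian kernel, let $1<\gamma<C$, and let $R$ be large enough. As $\delta\to0$,*
$$
\ln\big(1/\mathsf V(\delta)\big)\asymp\delta^{-1/2}.
$$
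*If $\mathcal P$ is restricted by Assumption 4.1 with $M$ large enough, the order is $\delta^{-1/4}$. The space $\mathcal G_\star$ attains both orders.*

In the proof, the nearby private pair also belongs to $\mathcal P$, so knowing the model does not help. It is private in both directions when $c\ge1/\gamma$. Both pairs live in dimension $O(\delta^{-1/2})$.

## 5 Estimation and Auditing

As in RSG, learn a witness $\widehat g$ from $N$ samples of each distribution and evaluate it on $\widetilde N$ fresh ones:
$$
\widehat D=\frac1{\widetilde N}\sum_{i=1}^{\widetilde N}\widehat g(\widetilde X_i)-\frac1{\widetilde N}\sum_{j=1}^{\widetilde N}f^*\big(\widehat g(\widetilde Y_j)\big).
$$
Given $\widehat g$, the bias of $\widehat D$ is $\mathbb E_Q[\Delta(r,\widehat g)]$. For the plug-in witness this is polynomially small with high probability for every $f$, because $\Delta(s,f'(s'))\le(f'(s')-f'(s))(s'-s)$.

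**Corollary 5.1 (Estimation).** *Let $\widehat g$ be produced by any algorithm that guarantees $\|\widehat g\|_{\mathcal G}\le N^A$, where $\mathcal G$ may depend on $N$. Then*
$$
\sup_{\mathcal P}\ \big(D_f-\mathbb E[\widehat D]\big)\ge\mathsf F(N^{-2A-1})-1/N .
$$
*If $\mathcal G$ may also depend on $Q$, the same holds with $\mathsf A$ in place of $\mathsf F$. In the setting of Theorem 4.1, these lower bounds are of order $\ln^{-2}N$ and $\ln^{-2\theta}N$.*

*Proof.* Insert $\widehat g$ in (1) with $\tau=N^{-2A-1}$. ∎

This covers selection among polynomially many kernels, since averaging $L$ kernels multiplies squared norms by at most $L$. It also covers the semidefinite models of RSG's Appendix D. A quadratic form in the features of $k$ lies in the RKHS of $k^2$, with norm at most its Hilbert–Schmidt norm.

For auditing, take $0\le\widehat g\le1$ everywhere and reject when
$$
\widehat D>u_\alpha:=\sqrt{(1+\gamma^2)\ln(1/\alpha)/(2\widetilde N)} .
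$$
By Hoeffding's inequality, this test has level $\alpha$ whenever $\mathrm{HS}_\gamma=0$. With the plug-in witness, it detects all violations of size $\delta$ in $\mathcal P$ from $\mathrm{poly}(1/\delta)$ samples.

**Corollary 5.2 (Auditing).** *In the setting of Theorem 4.2, fix any $\mathcal G$. Let $\widehat g$ maximize the empirical regularized Hockey-Stick objective over $\{g\in\mathcal G:0\le g\le1\}$. Power above $\sqrt\alpha$ against all violations of size $\delta$ in $\mathcal P$ requires*
$$
\widetilde N/\tau\gtrsim e^{\kappa/\sqrt\delta}.
$$

*Proof.* Comparison with $g=0$ gives $\|\widehat g\|_{\mathcal G}^2\le2/\tau$. Every private pair satisfies $\mathbb E_{P'}[\widehat g]\le\gamma\mathbb E_{Q'}[\widehat g]$. Hence the conditional mean of $\widehat D$ is at most $\gamma\sqrt{2/\tau}\operatorname{dist}_{\mathcal G}(P,Q)$. If this is at most $u_\alpha/4$, Hoeffding's inequality bounds the power by $\alpha^{9/16}$. Now apply Theorem 4.2. ∎

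## 6 Conclusion

We characterized the divergences for which some RKHS gives a dimension-free polynomial bias, and found the optimal logarithmic rates for the Hockey-Stick divergence. The results explain why the plug-in approach of RSG succeeds where the direct one does not.

The bounds do not concern fixed dimension as $\tau\to0$, or kernels learned from both samples. Corollary 5.1 does not cover witnesses whose norm is superpolynomial in $N$. The exact exponent of Theorem 2.2 for the Gaussian kernel, and the analogue of Theorem 4.2 for adapted kernels, remain open.

---

# Supplementary Material

Appendix A collects the tools, Appendix B constructs the hard pairs, and Appendix C proves the theorems.

## A Background

### A.1 RKHS Norms

Suppose $\mathcal G$ has kernel $\sum_ia_iF_i(z)F_i(z')k(z,z')^{n_i}$ with $a_i>0$. Its explicit feature map shows that, for $h\in\mathcal H$,
$$
\Big\|\sum_i\beta_iF_ih^{n_i}\Big\|_{\mathcal G}^2\le\sum_i\beta_i^2\|h\|_{\mathcal H}^{2n_i}/a_i. \tag{3}
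$$
Fix $\rho'<\rho$. If $\|h\|_{\mathcal H}\le\rho'$ and $\psi$ is holomorphic on $\mathbb D_\rho$ and real on the real axis, then (3) and Cauchy's estimates give
$$
\|\psi(1+h)\|_{\mathcal G_\star}\lesssim\sup_{\mathbb D_\rho}|\psi|. \tag{4}
$$
A polynomial of degree $n\ge1$ that is bounded by $1$ on a fixed interval is bounded by $K^n$ on any fixed disc. For such a polynomial, the right side of (4) is at most $K^n$.

Under Assumption 2.1, we have $|h|\le\|h\|_{\mathcal H}\le R$ everywhere. Moreover $\|\Sigma_Q^{\theta-1/2}w\|^2=\operatorname{Var}_Q(r)\le V$, so Hölder's inequality in an eigenbasis gives
$$
\|h\|_{\mathcal H}\le\|w\|^{\frac1{2\theta-1}}\,\|\Sigma_Q^{\theta-1/2}w\|^{\frac{2\theta-2}{2\theta-1}}\le\rho_\star. \tag{5}
$$

Let $L_Q$ be the integral operator of $k$ on $L^2(Q)$. By the polar decomposition of the inclusion $\mathcal H\to L^2(Q)$, the source condition is equivalent to $r-1=L_Q^{\theta-1/2}w'$ with $\|w'\|_{L^2(Q)}\le R$.

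### A.2 The Fenchel Gap

**Lemma A.1.** *Let $\varepsilon>0$ be small enough.*

1. *If $J\subset I$ is an interval and $\int_J\Delta(s,y(s))\,ds\le\varepsilon$, then $\int_J|y-f'|\lesssim\sqrt\varepsilon$.*
2. *If $\|1\|_{\mathcal G}\le2$ and $|g-f'(r)|\le\varepsilon$ holds $Q$-almost everywhere, then $b_{\mathcal G,\tau}\lesssim\varepsilon+\tau(1+\|g\|_{\mathcal G}^2)$. If $f''$ is continuous and positive, the term $\varepsilon$ can be replaced by $\varepsilon^2$.*

*Proof.* (1) For $0<\eta\le c/2$, the bounds $f^*(y)\ge(s\pm\eta)y-f(s\pm\eta)$ and convexity give
$$
|y-f'(s)|\le f'(s+\eta)-f'(s-\eta)+\Delta(s,y)/\eta .
$$
The difference of derivatives integrates to $O(\eta)$ over $I$. Take $\eta=\sqrt\varepsilon$.

(2) If $f'$ is constant, use the constant witness. Otherwise $f^*$ is bounded on some interval $[y_0-\kappa,y_0+\kappa]$. With $\eta=\varepsilon/\kappa$, we can write
$$
(1-\eta)g+\eta y_0=(1-\eta)f'(r)+\eta y_1,\qquad |y_1-y_0|\le\kappa .
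$$
By convexity, this witness has gap at most $\eta\Delta(r,y_1)\lesssim\varepsilon$. If $f''$ is continuous and positive, then $f^*$ is twice continuously differentiable near $f'(I)$, so $\Delta(r,g)\lesssim\varepsilon^2$. ∎

### A.3 Harmonic Measure

We use standard potential theory (Ransford, 1995). The two-constants theorem states that a holomorphic function bounded by $B$ on $\mathbb D_\rho$ and by $\varepsilon$ on $I$ is bounded by $\varepsilon^{1-\omega_\rho}B^{\omega_\rho}$. Since $\mathbb D_\rho\setminus I$ is conformally an annulus, each set $\{\omega_\rho<a\}$ with $0<a<1$ is the interior of an analytic Jordan curve.

For $\rho_0<\rho_1<\rho_2$, put $\beta=\ln(\rho_1/\rho_0)/\ln(\rho_2/\rho_0)$. The maximum principle gives $\omega_{\rho_2}\ge\beta$ outside $\mathbb D_{\rho_1}$, and $\beta\omega_{\rho_1}\le\omega_{\rho_2}\le\omega_{\rho_1}$ inside it. Hence $\beta a_f(\rho_1)\le a_f(\rho_2)\le a_f(\rho_1)$, so $a_f$ is continuous.

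Let $G_I$ be the Green function of $\mathbb C\setminus I$ with pole at infinity. It equals $\ln\rho+O(1)$ on $\partial\mathbb D_\rho$, so $\omega_\rho=G_I/(\ln\rho+O(1))$ as $\rho\to\infty$. Since $G_I(0)=\ln\frac{\sqrt C+\sqrt c}{\sqrt C-\sqrt c}$, this proves (2).

**Lemma A.2 (Walsh).** *If $0<a<a_f(\rho)$, there are holomorphic functions $\psi_m$ on $\mathbb D_\rho$, real on the real axis, such that*
$$
\sup_I|\psi_m-F|\le e^{-m(a-o(1))},\qquad\sup_{\mathbb D_\rho}|\psi_m|\le e^{m(1-a+o(1))},
$$
*where $F$ is the derivative of the extension of $f|_I$.*

*Proof.* The function $1-\omega_\rho$ is superharmonic and vanishes on the boundary. It is therefore the Green potential of a finite measure $\nu$ on $I$. Choose finite Blaschke products $B_m$ on $\mathbb D_\rho$ with zeros in $I$, whose zero counting measures divided by $m$ converge weakly to $\nu$. Then $m^{-1}\ln|B_m|\to\omega_\rho-1$ locally uniformly off $I$. By the maximum principle, $\sup_I|B_m|\le e^{-m(1-o(1))}$. Define
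$$
\psi_m(z)=\frac1{2\pi i}\oint_{\{\omega_\rho=a\}}\Big(1-\frac{B_m(z)}{B_m(\zeta)}\Big)\frac{F(\zeta)}{\zeta-z}\,d\zeta .
$$
The singularity at $\zeta=z$ is removable, so $\psi_m$ is holomorphic, and it is real on the real axis by symmetry. On the contour, $1/|B_m|\le e^{m(1-a+o(1))}$. Cauchy's formula gives the first bound. The second holds near $\partial\mathbb D_\rho$ because $|B_m|\le1$, and hence holds throughout $\mathbb D_\rho$. ∎

### A.4 Averaging Over Rotations

Let $\sigma$ be the uniform law on $\mathbb S^{d-1}$, where $d\ge3$. Let $\sigma_{v,t}$ be the uniform law on the slice $\{x\in\mathbb S^{d-1}:\langle v,x\rangle=t\}$.

**Lemma A.3.** *Let $\mathcal G$ be an RKHS on a set containing a copy of $\mathbb S^{d-1}$. Let $v\mapsto g_v\in\mathcal G$ be measurable with $\|g_v\|_{\mathcal G}\le B$, and put*
$$
\bar g(t)=\iint g_v\,d\sigma_{v,t}\,d\sigma(v).
$$
*For each $q\in(0,1)$ there is a holomorphic $\psi$ on $\{|z|<q\}$, real on the real axis, such that $|\psi|\le B$ and*
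$$
|\bar g-\psi|\le2Be^{-(d-1)(1-q)^2/4}\quad\text{on }(-q,q).
$$

*Proof.* Averaging over $\sigma_{v,t}$ multiplies spherical harmonics of degree $n$ by
$$
P_n(t)=\mathbb E\big[(t+i\sqrt{1-t^2}\,W)^n\big],
$$
where $W$ is a coordinate of a uniform point of $\mathbb S^{d-2}$. These are the Funk–Hecke and Laplace formulas (Atkinson and Han, 2012, Chapter 2).

Expand both $v\mapsto g_v$ and the feature map of $\mathcal G$ into harmonics in $L^2(\sigma;\mathcal G)$. This gives $\bar g=\sum_n\beta_nP_n$, where $\beta_n$ is the inner product of the two components of degree $n$. By Cauchy–Schwarz, $\sum_n|\beta_n|\le B$.

Let $\widetilde P_n$ be the same expectation restricted to the event $|W|\le\eta:=(1-q)/\sqrt2$. It is a real polynomial by the symmetry of $W$. On $\{|z|\le q\}$ it is bounded by $(q+\sqrt2\eta)^n=1$. On $[-1,1]$, the spherical cap bound (Ball, 1997, Lemma 2.2) gives
$$
|P_n-\widetilde P_n|\le\mathbb P(|W|>\eta)\le2e^{-(d-1)\eta^2/2}.
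$$
Take $\psi=\sum_n\beta_n\widetilde P_n$. ∎

We apply the lemma to families of pairs $(P_v,Q_v)$ with ratios $r_v$. If $b_{\mathcal G,\tau}(P_v,Q_v)<b$ for all $v$, then (1) provides witnesses with
$$
\mathbb E_{Q_v}[\Delta(r_v,g_v)]\le b,\qquad\|g_v\|_{\mathcal G}\le B:=\sqrt{2b/\tau}. \tag{6}
$$
For the families below, the objective in (1) is jointly Borel in $(v,g)$. The Jankov–von Neumann theorem therefore allows a $\sigma$-measurable choice of $g_v$.

## B Hard Pairs

In the Gaussian case we write $z=(u,x)\in\mathbb R\times\mathbb R^d\subset\ell^2$.

**Proposition B.1 (A direction hidden in $Q$).** *Let $\rho>\rho_0$. Suppose that $k$ is linear and $\rho<\rho_\star$, or that $k$ is Gaussian and $R$ is large enough. There are $p>0$, $q<1$ and a holomorphic map $t:\mathbb D_\rho\to\{|z|<q\}$, real with positive derivative on the real axis, with the following property. For all $d\ge3$, all $v\in\mathbb S^{d-1}$ and every law $\pi$ on $I$ with mean $1$, the class $\mathcal P$ contains*
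$$
Q_{\pi,v}=Q_v^0+p\int\sigma_{v,t(s)}\,d\pi(s),\qquad P_{\pi,v}=P_v^0+p\int s\,\sigma_{v,t(s)}\,d\pi(s).
$$
*The measures $P_v^0$ and $Q_v^0$ are supported on two points off the sphere and do not depend on $\pi$. In the Gaussian case $q=1/4$, and the ratios at these two points can be fixed arbitrarily close to, but different from, $1$.*

*Proof. Linear kernel.* Take $\rho<\rho'<\rho_\star$, $h(x)=\rho'\langle v,x\rangle$, $t(s)=(s-1)/\rho'$ and $q=\rho/\rho'$. Let $Q_v^0$ put total mass $1-p$ on the points $t(c)v$ and $t(C)v$, weighted so that $h$ has mean zero. Then $v$ is an eigenvector of $\Sigma_{Q_{\pi,v}}$ with eigenvalue at least $(1-p)V/\rho'^2$. The source norm is thus at most $\rho'^{\,2\theta-1}((1-p)V)^{1-\theta}$, which is below $R$ for small $p$.

*Gaussian kernel.* Place the sphere in $\{u=0\}$. For $\eta\in(0,1]$, let $z_\pm=(1,\pm\eta v)$, $Q_v^0=(\delta_{z_+}+\delta_{z_-})/4$ and $p=1/2$. Write $k_z=k(z,\cdot)$. The function
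$$
w_0=k_{(1,\eta v)}-k_{(1,-\eta v)}-k_{(-1,\eta v)}+k_{(-1,-\eta v)}
$$
has norm at most $4$ and vanishes on the sphere. Hence, for $Q=Q_{\pi,v}$ and any $\pi$,
$$
\Sigma_Qw_0=\tfrac14(1-e^{-2})(1-e^{-2\eta^2})(k_{z_+}-k_{z_-}).
$$
Set $h=4\rho\eta^{-1}e^{1+\eta^2/2}(k_{z_+}-k_{z_-})$. Since $\|\Sigma_Q^{2-\theta}\|\le1$, this function satisfies the source condition with a radius depending only on $\rho$ and $\eta$.

On the sphere, $h=8\rho\eta^{-1}\sinh(\eta\langle v,x\rangle)$. Thus $1+h=s$ on the slice with
$$
t(s)=\eta^{-1}\operatorname{arsinh}\big(\eta(s-1)/(8\rho)\big).
$$
On $\mathbb D_\rho$ we have $|t|\le\eta^{-1}\arcsin(\eta/8)<1/4$. Finally, $h(z_+)=-h(z_-)$ is positive and tends to $0$ with $\eta$. For small $\eta$, the ratio $1+h$ therefore lies in $I$ on the support of $Q$ and has mean $1$. ∎

**Proposition B.2 (A direction hidden only in $P$).** *Let $k$ be Gaussian, let $c<c'<1<C'<C$, and let $R$ and $M$ be large enough. Let $\xi$ be uniform on $[0,1]$. There are $h_0,h_1\in C^1[0,1]$, with $h_1>0$ and $[c',C']\subset(1+h_0)([0,1])$, such that for all $d\ge3$ and $v\in\mathbb S^{d-1}$,*
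$$
Q=\xi\otimes\sigma,\qquad r_v(u,x)=1+h_0(u)+d^{1-\theta}h_1(u)\langle v,x\rangle
$$
*satisfy Assumptions 2.1 and 4.1.*

*Proof.* The Gaussian RKHS on $[0,1]$ embeds continuously in $C^1[0,1]$. It is dense there, since it contains all polynomials multiplied by $e^{-u^2/2}$. Its inclusion into $L^2(\xi)$ is injective, so $\operatorname{Ran}(L_\xi^2)$ is dense in it, and hence in $C^1[0,1]$.

We can therefore choose $h_0\in\operatorname{Ran}(L_\xi^2)$ with mean zero, $h_0'>0$ and $[c',C']\subset(1+h_0)([0,1])\subset(c,C)$. To do so, approximate a smooth function having these properties with room to spare, and correct the mean with a multiple of $L_\xi^21>0$.

Let $h_1$ be a small positive multiple of $L_\xi^21$. Then $r_v\in I$ and $\partial_ur_v\ge\kappa$. The latter bounds the density of $r_v$ under $Q$, which gives Assumption 4.1.

We have $L_Q=L_\xi\otimes L_\sigma$. Put $T=\langle v,x\rangle$. The functions $1$ and $T$ are eigenfunctions of $L_\sigma$, with eigenvalues $\mathbb E[e^{T-1}]\ge1/e$ and $\mathbb E[Te^{T-1}]\ge1/(ed)$. Since $\|T\|_{L^2(\sigma)}=d^{-1/2}$, the source norm of $r_v-1$ is at most
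$$
K\big(1+d^{1-\theta}d^{\theta-1/2}d^{-1/2}\big)=2K.\qquad∎
$$

The density $p_d$ of $T$ is proportional to $(1-t^2)^{(d-3)/2}$. It satisfies
$$
p_d(t)\gtrsim\sqrt d\,e^{-dt^2}\qquad\text{for }|t|\le1/2. \tag{7}
$$

## C Proofs

### C.1 Proofs of Theorems 2.1 and 2.2

**Upper bounds.** If $f$ agrees on $I$ with an entire function $F$, the witness $F'(1+h)$ has zero gap. Its norm is bounded by (4), so $\mathsf F(\tau)=O(\tau)$.

If $f$ is real-analytic, take $\rho>\max\{R,\rho_0\}$ and $0<a<a_f(\rho)$. Use the witness $\psi_m(1+h)$ from Lemma A.2. By (4) and Lemma A.1, the bias is $O(e^{-am/2}+\tau e^{2m})$. This is polynomial for $m=\lceil\ln(1/\tau)/4\rceil$.

In the setting of Theorem 2.2, let $a<a_f(\rho_\star)$. By continuity, choose $\rho>\rho_\star$ and $a<a'<a_f(\rho)$. Then (4), (5) and Lemmas A.1 and A.2 bound the bias by
$$
e^{-2m(a'-o(1))}+\tau e^{2m(1-a'+o(1))}.
$$
For $m=\lceil\ln(1/\tau)/2\rceil$, this is $\tau^{a'-o(1)}=O(\tau^a)$.

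**Lower bounds.** Let $\rho$ be as in Proposition B.1. We claim that
$$
\mathsf F(\tau)=O(\tau^a)\text{ with }a\in(0,1]\quad\Longrightarrow\quad a\le a_f(\rho). \tag{8}
$$

Fix a law $\pi$ on $I$ with mean $1$ and density bounded above and below. For small $\tau$, take a space $\mathcal G$ whose worst-case bias is below $b=K\tau^a$, and let $d=\lceil K'\ln(1/\tau)\rceil$. Apply (6) to the pairs $(P_{\pi,v},Q_{\pi,v})$, so that $B\lesssim\tau^{(a-1)/2}$. Since $\Delta$ is nonnegative and convex in its second argument, Jensen's inequality gives
$$
\int_I\Delta\big(s,\bar g(t(s))\big)\,ds\lesssim\tau^a .
$$
For large $K'$, Lemmas A.1 and A.3 now give $\int_I|\psi\circ t-f'|\lesssim\tau^{a/2}$. Let $\Psi_\tau$ be the primitive of $\psi\circ t$ that vanishes at $1$. Then
$$
\sup_I|\Psi_\tau-f|\lesssim\tau^{a/2},\qquad\sup_{\mathbb D_\rho}|\Psi_\tau|\lesssim\tau^{(a-1)/2}.
$$
The two-constants theorem yields $|\Psi_{\tau/2}-\Psi_\tau|\lesssim\tau^{(a-\omega_\rho)/2}$. Hence $\Psi_{2^{-j}}$ converges locally uniformly on $\{\omega_\rho<a\}$ to a holomorphic extension of $f|_I$. This proves (8).

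For the linear kernel, letting $\rho\uparrow\rho_\star$ completes Theorem 2.2. For the Gaussian kernel, (8) shows that $f$ is analytic on every $I$, which completes part 1 of Theorem 2.1. If one exponent works for all $R$, then (8) holds for all $\rho>\rho_0$. The connected sets $\{\omega_\rho<a/2\}$ increase to $\mathbb C$, so $f|_I$ extends to an entire function. This completes part 2. ∎

### C.2 Proof of Theorem 3.1

**An adapted kernel.** Since $\operatorname{tr}\Sigma_Q\le1$, the $i$-th eigenvalue of $\Sigma_Q$ is at most $1/i$. We claim that $\{\Sigma_Q^{\theta-1}w:\|w\|\le R\}$ is covered by at most $9^m$ balls of $\mathcal H$ with radius $\lambda=2Rm^{1-\theta}$.

Indeed, the coordinates beyond the first $m$ contribute at most $\lambda/2$. The first $m$ coordinates lie in an ellipsoid with semi-axes $Ri^{1-\theta}\ge\lambda/2$. By volume comparison, a $\lambda/2$-separated subset of this ellipsoid has at most $3^m(m^m/m!)^{\theta-1}\le9^m$ points. Denote the centres of the cover by $h^{(j)}$.

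Given functions $F_{j,n}$ bounded by $F$, for $0\le n<n_0$, consider the kernel
$$
\frac12+\frac1{2\cdot9^mn_0F^2}\sum_{j,n}F_{j,n}(z)F_{j,n}(z')k(z,z')^n .
$$
It is bounded by $1$. If $\|h-h^{(j)}\|_{\mathcal H}\le\lambda$, then (3) shows that
$$
g=\sum_{n<n_0}F_{j,n}\Big(\frac{h-h^{(j)}}\lambda\Big)^n\quad\text{satisfies}\quad\|g\|_{\mathcal G}^2\le2\cdot9^mn_0^2F^2. \tag{9}
$$

**Sufficiency.** Suppose that $|f^{(n+1)}|\le K_1^{n+1}n!^\theta$ on $I'=[c/2,C+c/2]$. Take $m=K_2n_0$, with the constant $K_2$ so large that $\lambda\le c/2$ and $K_1\lambda n_0^{\theta-1}\le1/e$.

Let $s_j$ be $1+h^{(j)}$ clipped to $I'$, and set $F_{j,n}=\lambda^nf^{(n+1)}(s_j)/n!$. Then $|F_{j,n}|\le K_1$. For the centre nearest to $h$, the clipping is inactive $Q$-almost everywhere. The function $g$ in (9) is then a Taylor polynomial of $f'$, and
$$
|g-f'(r)|\le K_1(K_1\lambda)^{n_0}n_0!^{\theta-1}\le K_1e^{-n_0}.
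$$
By Lemma A.1, the bias is $O(e^{-n_0}+\tau K^{n_0})$. This is polynomial for $n_0=\lceil\kappa\ln(1/\tau)\rceil$.

**Necessity.** Suppose that $\mathsf A(\tau)=O(\tau^a)$ with $a\in(0,1]$, and that $R$ is as in Proposition B.2. We prove the Gevrey bounds on $(c',C')$, which suffices because $c'$ and $C'$ are arbitrary. All constants below are uniform in $s_0\in[c',C']$.

*Step 1: holomorphic approximation on small discs.* For large $d$, put $\tau=e^{-d/32}$ and write $r(u,t)=1+h_0(u)+d^{1-\theta}h_1(u)t$. Since $Q$ does not depend on $v$, one space $\mathcal G$ serves all $v$. Thus (6) holds with $b\lesssim e^{-ad/32}$ and $B\lesssim e^{d/64}$. Let $\bar g_u$ be the average of Lemma A.3 on the sphere $\{u\}\times\mathbb S^{d-1}$. By Jensen's inequality,
$$
\int_0^1\!\int_{-1}^1\Delta\big(r(u,t),\bar g_u(t)\big)\,p_d(t)\,dt\,du\le b. \tag{10}
$$

Put $t_0=\sqrt a/8$ and $w_d=\frac12t_0d^{1-\theta}\min h_1$. The set $U=\{u:|1+h_0(u)-s_0|\le w_d\}$ has length at least $\kappa d^{1-\theta}$. For $u\in U$, change variables from $t$ to $s=r(u,t)$. The interval $|s-s_0|\le w_d$ then lies within $|t|\le t_0$, and the complex disc $|s-s_0|\le2w_d$ lies within $|t|<1/2$. By (7) and (10), some $u\in U$ satisfies
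$$
\int_{s_0-w_d}^{s_0+w_d}\Delta(s,\bar g_u)\,ds\lesssim e^{dt_0^2}\,b\lesssim e^{-ad/64}.
$$
Apply Lemma A.1, and Lemma A.3 with $q=1/2$, whose error is $O(e^{-3d/64})$. Taking the primitive that equals $f(s_0)$ at $s_0$ gives a holomorphic $\Psi_d$ with
$$
|\Psi_d-f|\lesssim e^{-ad/128}\ \text{ on }[s_0-w_d,s_0+w_d],\qquad|\Psi_d|\lesssim e^{d/64}\ \text{ on }\{|z-s_0|<2w_d\}.
$$

*Step 2: derivative bounds.* Apply the two-constants theorem to $\Psi_{d+1}-\Psi_d$, on the disc of radius $2w_{d+1}$ and the interval of radius $w_{d+1}$. The harmonic measure of this configuration is scale invariant, continuous, and zero at the centre. It is therefore at most $a/6$ on a disc $|z-s_0|\le2\kappa d^{1-\theta}$. On that disc,
$$
|\Psi_{d+1}-\Psi_d|\lesssim e^{-ad/256}.
$$
Telescope from a fixed index and apply Cauchy's estimates. For $|z-s_0|\le\kappa d^{1-\theta}$, this gives
$$
|\Psi_d^{(n)}(z)|\le K^{n+1}n!\sum_{j\ge1}j^{n(\theta-1)}e^{-aj/256}\le K_3^{n+1}n!^\theta .
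$$
The last inequality uses $j^n\le n!\,(512/a)^ne^{aj/512}$ and $\theta-1\le1$.

*Step 3: passing to $f$.* Let $\nabla_\eta^n$ be the $n$-th forward difference with step $\eta$, and take $d=\lceil\eta^{-1/2}\rceil$. For fixed $n$ and small $\eta$, we have $n\eta\le\min\{\kappa d^{1-\theta},w_d\}$. Hence
$$
\eta^{-n}|\nabla_\eta^nf(s_0)|\le K_3^{n+1}n!^\theta+K2^n\eta^{-n}e^{-ad/128}.
$$
The last term tends to zero with $\eta$. The difference quotients converge to $f^{(n)}$ as distributions, so every distributional derivative satisfies $\|f^{(n)}\|_{L^\infty(c',C')}\le K_3^{n+1}n!^\theta$. Thus $f$ is smooth and Gevrey of order $\theta$. ∎

### C.3 Proof of Theorem 4.1

For every nonincreasing $\varphi\ge0$, Assumption 4.1 implies
$$
\mathbb E_Q[\varphi(|r-\gamma|)]\le M\int_0^\infty\varphi. \tag{11}
$$

**Upper bounds.** Let $m$ be odd and let $T_m$ be the Chebyshev polynomial. Define
$$
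J(y)=\big(T_m(y/3)/y\big)^4,\qquad H(y)=\int_{-3}^yJ\Big/\int_{-3}^3J .
$$
On $[-3,3]$ we have $|T_m(y/3)|=|\sin(m\arcsin(y/3))|$. Hence $J\le y^{-4}$ there, and $\int_{-3}^3J\gtrsim m^3$. So $H$ is a polynomial of degree less than $4m$ that satisfies, on $[-3,3]$,
$$
0\le H\le1,\qquad|H(y)-\mathbf 1(y>0)|\lesssim\min\{1,(m|y|)^{-3}\}.
$$
By (11), the witness $H((r-\gamma)/S)$ contributes an expected gap of $O((S/m)^2)$ on the set $|r-\gamma|\le3S$.

For a fixed kernel, take $S=R+1+\gamma$ and $g=H((1+h-\gamma)/S)$. Then $0\le g\le1$ everywhere, and $\|g\|_{\mathcal G_\star}\le K^m$ by (4). The bias is $O(m^{-2}+\tau K^m)$.

For an adapted kernel, use the cover from Appendix C.2 and put $y_j=(1+h^{(j)}-\gamma)/\lambda$. Where $|y_j|>2$, set $g=\mathbf 1(y_j>0)$, which has zero gap. Elsewhere set
$$
g=H\big(y_j+(h-h^{(j)})/\lambda\big).
$$
Again $0\le g\le1$ everywhere. Expanding $H$ at $y_j$ puts $g$ in the form (9), with $n_0=4m$ and $F\le K^m$. The bias is $O((\lambda/m)^2+\tau K^m)=O(m^{-2\theta}+\tau K^m)$.

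In both cases, take $m\sim\kappa\ln(1/\tau)$.

**Lower bounds.** The zero witness shows that the bias is at most $1$. Let $b\le2$ exceed the worst-case bias of $\mathcal G$ on the family under consideration, so that $B\le2/\sqrt\tau$ in (6). Take $d=\lceil K\ln(1/\tau)\rceil$.

Apply Lemma A.3 with $q=1/2$, and truncate the Taylor series of $\psi$ at degree $d$. The truncation costs at most $B2^{-d}$ on $[-1/4,1/4]$. For large $K$, each average $\bar g$ is thus within $1/8$ of a real polynomial $\Pi$ of degree at most $d$ on that interval.

Suppose that $0\le\bar g\le1$ almost everywhere on a subinterval of fixed length centred at $t_*$. Then $|\Pi|\le2$ there. Bernstein's inequality gives $|\Pi(t)-\Pi(t_*)|\le1/8$ for $|t-t_*|\le\kappa/d$. Within this window, either $\bar g\le3/4$ to the right of $t_*$, or $\bar g\ge1/4$ to its left. Therefore
$$
\int_{|t-t_*|\le\kappa/d}|t-t_*|\,\big|\bar g(t)-\mathbf 1(t>t_*)\big|\,dt\gtrsim d^{-2}. \tag{12}
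$$

For $\mathsf F$, use Proposition B.1 with the law $\pi$ of Appendix C.1. Choose the ratios at the two atoms different from $\gamma$, so that Assumption 4.1 holds for large $M$. Jensen's inequality gives $\int_I\Delta(s,\bar g(t(s)))\,ds\lesssim b$. Finiteness forces $0\le\bar g\le1$ almost everywhere on $t(I)$. Applying (12) at $t_*=t(\gamma)$ yields $b\gtrsim d^{-2}$.

For $\mathsf A$, use Proposition B.2 with $c'<\gamma<C'$. Inequality (10) holds as before, and forces $0\le\bar g_u(t)\le1$ for almost every $(u,t)$. Let $t_u$ solve $r(u,t_u)=\gamma$. The set of $u$ with $|t_u|\le d^{-1/2}$ has length at least $\kappa d^{1-\theta}d^{-1/2}$. For such $u$, we have $|r(u,t)-\gamma|\gtrsim d^{1-\theta}|t-t_u|$, and (7) gives $p_d\gtrsim\sqrt d$ on the window of (12). Hence
$$
b\gtrsim d^{1-\theta}d^{-1/2}\cdot d^{1-\theta}\cdot\sqrt d\cdot d^{-2}=d^{-2\theta}.\qquad∎
$$

### C.4 Proof of Theorem 4.2

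**Every kernel nearly misses some violation.** Use Proposition B.1 with $\rho=2\rho_0$, and with the ratios at the two atoms below $(1+\gamma)/2$. For large $m$, put $d=m$, $w=(\gamma-c)/2$ and $\eta=w/m^2$.

Let $s_0,\dots,s_m$ be the extremal points of $T_m$, transported to $[\gamma-\eta-w,\gamma-\eta]$. Let $\beta_j$ be the values of their Lagrange basis polynomials at $\gamma+\eta$. These values alternate in sign as $T_m$ does at the nodes, so
$$
\sum_j|\beta_j|=T_m(1+4/m^2)\le\cosh\sqrt8<9 .
$$
The two positive measures
$$
\nu_0=\sum_j\beta_j^+\delta_{s_j},\qquad\nu_1=\delta_{\gamma+\eta}+\sum_j\beta_j^-\delta_{s_j}
$$
have equal moments of orders $0,\dots,m$.

For a small constant $\mu>0$, add the same single atom to $\mu\nu_0$ and $\mu\nu_1$ to obtain laws $\pi_0$ and $\pi_1$ with mean $1$. This atom is located at $1+O(\mu)$, so it lies in $[c,(1+\gamma)/2]$. For every $v$,
$$
\mathrm{HS}_\gamma(P_{\pi_0,v}\|Q_{\pi_0,v})=0,\qquad\mathrm{HS}_\gamma(P_{\pi_1,v}\|Q_{\pi_1,v})=p\mu\eta\asymp m^{-2}.
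$$

Fix any $\mathcal G$. Let $g_v$ be the normalized difference of the embeddings of $Q_{\pi_1,v}$ and $Q_{\pi_0,v}$, or zero if they coincide. Then
$$
\int\mathrm{MMD}_{\mathcal G}(Q_{\pi_1,v},Q_{\pi_0,v})\,d\sigma(v)=p\int\bar g(t(s))\,d(\pi_1-\pi_0)(s).
$$
By Lemma A.3, $\bar g\circ t$ is within $Ke^{-\kappa m}$ on $I$ of a holomorphic function bounded by $1$ on $\mathbb D_{2\rho_0}$. That function is within $2^{1-m}$ on $I$ of its Taylor polynomial of degree $m-1$. Since the moments match, the average MMD is $O(e^{-\kappa m})$.

The same argument applies to $P$, where the extra factor $s$ raises the degree to $m$. Some $v$ therefore satisfies
$$
\operatorname{dist}_{\mathcal G}(P_{\pi_1,v},Q_{\pi_1,v})\lesssim e^{-\kappa m}.
$$
Choosing the largest $m$ with $p\mu\eta\ge\delta$ gives $\ln(1/\mathsf V(\delta))\gtrsim\delta^{-1/2}$.

To enforce Assumption 4.1, take $\mu=\eta$ instead. The measures $\mu\nu_i$ then have mass $O(\eta)$ and lie at distance at least $\eta$ from $\gamma$. All other mass lies at distance at least $(\gamma-1)/2$. The violation is now of order $m^{-4}$, which gives $\ln(1/\mathsf V(\delta))\gtrsim\delta^{-1/4}$.

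**The space $\mathcal G_\star$ attains these orders.** Define the polynomial
$$
E(y)=\frac{T_m(1+2y)-1}{2m^2y}.
$$
For $y\ge0$ we have $E\ge1$, because $T_m$ is convex on $[1,\infty)$ and $T_m'(1)=m^2$. On $[-1,0]$ we have $0\le E\le\min\{1,(m^2|y|)^{-1}\}$.

With $S=R+1+\gamma$, the function $g=E((1+h-\gamma)/S)^3$ is nonnegative everywhere, and $\|g\|_{\mathcal G_\star}\le K^m$ by (4). If $\mathrm{HS}_\gamma(P\|Q)\ge\delta$, then
$$
\mathbb E_P[g]-\gamma\mathbb E_Q[g]=\mathbb E_Q[(r-\gamma)g]\ge\delta-\frac S{m^2}\,\mathbb E_Q\Big[\min\Big\{1,\frac{S^2}{m^4|r-\gamma|^2}\Big\}\Big].
$$
The subtracted term is at most $S/m^2$. Under Assumption 4.1 it is at most $2MS^2/m^4$, by (11). It is thus below $\delta/2$ for some $m\asymp\delta^{-1/2}$, respectively $m\asymp\delta^{-1/4}$.

Every private pair satisfies $\mathbb E_{P'}[g]-\gamma\mathbb E_{Q'}[g]\le0$. Consequently,
$$
\operatorname{dist}_{\mathcal G_\star}(P,Q)\ge\frac{\delta}{2\gamma K^m},
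$$
which gives the matching bounds on $\ln(1/\mathsf V(\delta))$. ∎
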